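# Noisy Pairwise Comparisons for Smooth Nonconvex Optimization: The Optimal Rate Is $k^{3/2}/\varepsilon^4$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noisy comparisons are needed to find an $\varepsilon$-stationary point of a smooth nonconvex function of intrinsic dimension $k$. For a confidence oracle whose signal vanishes near ties, El Bakkali El Kadi, Bouftini, Zhang and Saadi proved that $\mathcal O(k^2/\varepsilon^4)$ comparisons suffice. Under the same assumptions, we show that a symmetric voting method needs only $\mathcal O(k^{3/2}/\varepsilon^4)$. We then prove that every randomized algorithm needs $\Omega(k^{3/2}/\varepsilon^4)$. The bounds match without logarithmic factors for every $k$ above an absolute constant, however small $\varepsilon$ is. The same construction shows that the rate $k/(p^2\varepsilon^2)$ for a uniform-margin oracle with advantage $p$ is optimal once $k\gtrsim\log(1/p)$.

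## 1. Introduction

We consider the minimization of a smooth nonconvex function $f:\mathbb R^d\to\mathbb R$ when the only feedback is an unreliable opinion on which of two points is better. Such feedback is typical of learning from human preferences. The task is to reach $\|\nabla f(\theta)\|\le\varepsilon$, and the cost is the number of comparisons.

El Bakkali El Kadi et al. [1] introduced Noisy-Comparison Random Search (NCRS) for objectives that vary along only $k\le d$ directions. It uses $\mathcal O(k/(p^2\varepsilon^2))$ comparisons when each answer has advantage $p$ over guessing. In their gap-dependent confidence model, a voting variant uses $\mathcal O(k^2/\varepsilon^4)$ comparisons [1, Theorem 3.5 and Remark 3.6]. To our knowledge, this is the best previous bound for that model.

Later work treats binary answers drawn from a smooth link function. Chen et al. [2] reach stationarity with $\mathcal O(d^2/\varepsilon^6)$ such answers and prove tight bounds for estimating one gradient. Chayti et al. [3] consider nonsmooth objectives and a known link. Binary answers violate the second-moment condition of the confidence model, so these results concern a different oracle.

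Lower bounds for exact oracles also apply to comparisons. Carmon et al. [4] prove $\Omega(\varepsilon^{-2})$ in high dimension. Xia and Yuan [5] prove that $\Omega(d/\varepsilon^2)$ function values are needed when $d\gtrsim\varepsilon^{-2}\log(1/\varepsilon)$; see also [6]. In fixed dimension, Ou et al. [7] obtain $\tilde\Omega(\varepsilon^{-2})$ for $d\ge6$, and they report a concurrent logarithm-free bound for $d\ge7$ [8]. None of these bounds captures the cost of weak answers near ties.

**Table 1.** Bounds for $\varepsilon$-stationarity. Here $k_0$ is an absolute constant.

| Source | Oracle | Complexity | Dimension |
|---|---|---|---|
| Xia and Yuan [5] | exact values | $\Omega(d/\varepsilon^2)$ | $d\gtrsim\varepsilon^{-2}\log(1/\varepsilon)$ |
| Ou et al. [7] | exact values and gradients | $\tilde\Omega(\varepsilon^{-2})$ | $d\ge6$ |
| NCRS [1] | uniform margin | $\mathcal O(k/(p^2\varepsilon^2))$ | all $k$ |
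| NCRS with vote [1] | confidence | $\mathcal O(k^2/\varepsilon^4)$ | all $k$ |
| **Theorem 2.3** | confidence | $\mathcal O(k^{3/2}/\varepsilon^4)$ | all $k$ |
| **Theorem 3.6** | confidence | $\Omega(k^{3/2}/\varepsilon^4)$ | $k\ge k_0$ |
| **Theorem 3.6** | uniform margin | $\Omega(k/(p^2\varepsilon^2))$ | $k\ge k_0\log_2(1/p)$ |

### 1.1. Ridge Objectives

Let $\mathcal F(k,L,\Delta_0)$ be the class of functions $f(\theta)=g(A\theta)$, with $A\in\mathbb R^{k\times d}$ of rank $k$, that have an $L$-Lipschitz gradient and satisfy $f(0)-\inf f\le\Delta_0$. Norms are Euclidean. If $\Pi$ is the orthogonal projector onto $\operatorname{range}(A^\top)$, then
$$f(\theta+s)=f(\theta+\Pi s),\qquad \nabla f(\theta+s)=\nabla f(\theta+\Pi s),\qquad \Pi\nabla f=\nabla f.$$
Moreover, $\mathbb E\|\Pi s\|^2=k$ for $s\sim\mathcal N(0,I_d)$.

### 1.2. Comparison Oracles

We use the two models of [1]. The *gap* of a pair $(\theta,\theta')$ is $\Delta=f(\theta)-f(\theta')$. Each call uses fresh randomness.

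**Assumption 1.1 (uniform margin).** The answer lies in $\{-1,+1\}$. If $\Delta\ne0$, it equals $\operatorname{sign}\Delta$ with probability at least $\frac12+p$, where $p\in(0,\frac12]$.

**Assumption 1.2 (gap-dependent confidence).** The answer $\tilde R$ lies in $[-1,1]$. If $\Delta\neq0$, then
$$\mathbb E[\operatorname{sign}(\Delta)\tilde R]\ge\rho(|\Delta|),\qquad \mathbb E[\tilde R^2]\le C\rho(|\Delta|).$$
Here $C\ge1$, and $\rho:\mathbb R_+\to[0,1]$ is nondecreasing, with $\rho(0)=0$ and $\rho(t)\ge ct$ on $[0,r]$ for some $c,r>0$.

### 1.3. Our Contributions

**(1) A faster method.** NCRS probes at the distance it intends to move. We probe symmetrically at a distance of order $\sqrt k$ times the step. The gaps grow by this factor, and the cost drops to $\mathcal O\big(CL^2\Delta_0k^{3/2}/(c\varepsilon^4)\big)$.

**(2) A matching lower bound.** For an oracle satisfying Assumption 1.2, every algorithm needs $\Omega\big(L^2\Delta_0k^{3/2}/(c\varepsilon^4)\big)$ comparisons. Queries may be adaptive, randomized and arbitrarily far apart, and $k$ need not grow with $1/\varepsilon$.

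**(3) Optimality under a uniform margin.** The same hard functions give $\Omega(kL\Delta_0/(p^2\varepsilon^2))$ under Assumption 1.1 when $k\gtrsim\log(1/p)$. This matches [1, Theorem 2.2].

## 2. Gap-Dependent Confidence Oracle: Analysis of a Symmetric Vote

**Algorithm.** We keep the confidence-weighted vote of [1] and apply it to a symmetric pair, as in the dueling method of Saha et al. [9].

> **Algorithm 1: Random search with a symmetric vote**
>
> **Input:** $\theta^1=0$, step size $\alpha$, probing radius $\mu$, number of votes $N$.
>
> For $t=1,\dots,T$:
> 1. Draw $s_t\sim\mathcal N(0,I_d)$.
> 2. Query the pair $(\theta^t+\mu s_t,\ \theta^t-\mu s_t)$ a total of $N$ times.
> 3. Let $V_t\in\{-1,0,1\}$ be the sign of the sum of the answers.
> 4. Set $\theta^{t+1}=\theta^t-\alpha V_ts_t$.

**Symmetric probes allow a larger radius.** A one-sided difference has a Taylor remainder of order $L\mu^2k$. The remainder of a symmetric difference has mean zero and concentrates, an effect used by Shamir [10] for two-point value feedback.

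**Lemma 2.1.** Let $f\in\mathcal F(k,L,\Delta_0)$ and $\delta:=2L\mu^2\sqrt k$. For every $\theta$ and for $s\sim\mathcal N(0,I_d)$,
$$\mathbb E\big|f(\theta+\mu s)-f(\theta-\mu s)-2\mu\langle\nabla f(\theta),s\rangle\big|\le\delta .$$

The vote therefore only has to resolve gaps of size $\delta$.

**Lemma 2.2.** Suppose also that Assumption 1.2 holds and $N\ge4C/\rho(\delta)$. Then
$$\alpha\Big(\tfrac13\mathbb E\|\nabla f(\theta^t)\|-3L\mu\sqrt k\Big)\le\mathbb E[f(\theta^t)-f(\theta^{t+1})]+\tfrac12Lk\alpha^2 .$$

Summing over $t$ and dividing by $\alpha T/3$ gives the rate.

**Theorem 2.3.** Let $f\in\mathcal F(k,L,\Delta_0)$ and let Assumption 1.2 hold. If $N\ge4C/\rho(2L\mu^2\sqrt k)$, then Algorithm 1 satisfies
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta^t)\|\le\frac{3\Delta_0}{\alpha T}+\frac{3Lk\alpha}2+9L\mu\sqrt k .$$

**Remark 2.4.** Take
$$\alpha=\frac{\varepsilon}{6Lk},\qquad \mu=\frac{\varepsilon}{18L\sqrt k},\qquad T=\Big\lceil\frac{72Lk\Delta_0}{\varepsilon^2}\Big\rceil .$$
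The right-hand side is then at most $\varepsilon$, and $\delta=\varepsilon^2/(162L\sqrt k)$. If $\delta\le r$ and $\varepsilon^2\le L\Delta_0$, we may take $N=\lceil4C/(c\delta)\rceil$. Since $c\delta\le1$, this gives
$$NT=\mathcal O\Big(\frac Cc\cdot\frac{L^2\Delta_0\,k^{3/2}}{\varepsilon^4}\Big).$$

## 3. Matching Lower Bounds for Both Oracles

**Two hard oracles.** Both return $h(\Delta,\xi)$, where $\xi$ is a fresh uniform variable on $(0,1)$.

- The *abstaining oracle* has $h(\Delta,\xi)=\operatorname{sign}(\Delta)\mathbf 1\{\xi<c|\Delta|\}$. It satisfies Assumption 1.2 with $\rho(t)=\min\{ct,1\}$, any $C\ge1$ and any $r\le1/c$. Larger values of $r$ are impossible because $\rho\le1$.
- The *flipping oracle* returns $\operatorname{sign}\Delta$ if $\xi<\frac12+p$, and the opposite sign otherwise. Ties count as positive. It satisfies Assumption 1.1.

**Outline.** All near-stationary points lie at the end of a hidden descending path with $H$ segments. The start of each segment is covered by a *gate*, which opens only when an auxiliary variable is close to a random *key*. Until a gate opens, the visible part of the objective is affine in its key. The posterior of the key thus stays strongly log-concave, and each answer of the abstaining oracle carries only $\mathcal O(c/\sqrt k)$ information about it. Opening the gate requires $\Omega(k)$ information.

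Hidden paths are a classical device for such bounds [11, 12], and nested rooms with hidden exits appear in [7]. Revealing an instance in stages follows [4], and our smoothing is the sup-convolution of Lasry and Lions [13]. We prove all the properties of the construction that we use.

### 3.1. The Hard Objective

**Scales.** Let $a_{-1}$ be a large power of two, and define $\log_2a_{l+1}=\lceil1.1\log_2a_l\rceil$. Put
$$R_l=a_l^{3/4}\ \ (l\ge-1),\qquad R=R_{-1},\qquad b_l=a_l/a_0,\quad W_l=a_{l+1}^{1/2}\ \ (l\ge0).$$
Since $a_l^{1.1}\le a_{l+1}\le2a_l^{1.1}$, we have $W_l/R_{l-1}=\mathcal O(a_{l+1}^{-0.11})$ and $R_{l-1}/R_l=\mathcal O(a_{l+1}^{-0.06})$. We can therefore fix $a_{-1}$ as an absolute constant such that
$$\max\Big\{\frac{48W_l}{R_{l-1}},\frac{7R_{l-1}}{R_l}\Big\}\le a_{l+1}^{-1/20}\le\frac14\qquad(l\ge0),\tag{1}$$
$$\sum_{l\ge0}a_l^{-1/4}\le\frac1{100},\qquad\sum_{l\ge1}\frac{b_{l-1}}{b_l}\le\frac1{10},\qquad1000\le R\le\frac{a_1}{10}.\tag{2}$$

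**Path.** Fix integers $m\ge1$ and $H\ge4$. Indices range over $\{0,\dots,H\}$. For $i\ge1$, the *level* $\nu(i)$ is the largest $l$ with $b_l\mid i$. The *parent* $i^-$ is the largest multiple of $b_{\nu(i)+1}$ below $i$. Let $\nu(0)$ be the least $l$ with $b_l>H$. We count $i$ among its own descendants and ancestors, so its descendants are the indices in $[i,i+b_{\nu(i)})$.

Draw $u_1,\dots,u_H$ independently and uniformly from the unit ball of $\mathbb R^m$. Define points $P_i=(t_i,y_i)\in\mathbb R\times\mathbb R^m$ by $P_0=0$ and
$$t_i=t_{i-1}+6R_{\nu(i)},\qquad y_i=y_{i^-}+R_{\nu(i)}u_i .$$
We call the first coordinate *time*. The *segments* are $S_i=[P_{i-1},P_i]$, together with the ray $S_0=(-\infty,0]\times\{0\}$.

**Landscape.** For $0\le l\le\nu(i)$, define the convex *chamber*
$$K_{i,l}=\big\{(t,y):\ t\le t_{\min\{i+b_l-1,H\}}+2,\ \ \|y-y_i\|\le\min\{t-t_i,\,3R_{l-1}\}\big\}.$$
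These sets increase with $l$, and we write $K_i=K_{i,\nu(i)}$. The *pieces of index $i$* are the following functions of $w=(t,y)$:
$$\tfrac12\operatorname{dist}(w,S_i)^2-t,\qquad\qquad\tfrac12\operatorname{dist}(w,K_{i,l})^2+t-2t_i+11\quad(0\le l\le\nu(i)).$$
For $1\le J\le H+1$, let $\psi_J$ be the minimum of all pieces of index less than $J$. Set
$$\varphi_J(x)=\max_w\{\psi_J(w)-\|w-x\|^2\},$$
and let $w_J(x)$ be the maximizer, which is unique (Appendix B).

**Gates.** Independently draw keys $\zeta_1,\dots,\zeta_H$ from $\mathcal N(0,I_m/m)$ conditioned on $\|\zeta\|\le2$. Fix a smooth, radial, nonincreasing cutoff $\chi$ that equals $1$ on the unit ball, vanishes outside radius $2$, and has $\|\nabla\chi\|\le2$. We use the same radial profile in every dimension. For $x\in\mathbb R^{m+1}$ and $z\in\mathbb R^m$, put
$$\chi_i(x)=\chi\Big(\frac{x-P_{i-1}}R\Big),\qquad\tilde\chi_i(x)=\chi\Big(\frac{x-P_{i-1}}{2R}\Big),\qquad\ell_i=17R^2-t_{i-1},$$
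$$\beta_i(z)=\chi(10(z-\zeta_i)),\qquad\Phi(z)=z\,\chi(z/20).$$
Define
$$F_J(x,z)=\varphi_J(x)+\frac{\|z\|^2}2+\sum_{i=1}^{\min\{J,H\}}\Big[\chi_i(x)\big(1-\mathbf 1_{i<J}\,\beta_i(z)\big)\big(\ell_i-\varphi_J(x)\big)-\tilde\chi_i(x)\langle\zeta_i,\Phi(z)\rangle\Big].$$

The hard objective is $F=F_{H+1}$, and we write $\varphi=\varphi_{H+1}$. For $J\le H$, the truncation $F_J$ depends only on $(u_i,\zeta_i)_{i<J}$ and on $\zeta_J$. It is affine in $\zeta_J$, with a coefficient of norm at most $\|\Phi(z)\|\le40$.

**Lemma 3.1.** There are absolute constants $L_0,C_0$ such that $F$ is $L_0$-smooth and $F(0)-\inf F\le C_0H$. Moreover, $\|\nabla F(x,z)\|\ge\frac1{10}$ whenever $\|x-P_H\|>4$.

### 3.2. What a Comparison Reveals

**Notation and exposure events.** Fix $1\le J\le H$. An index $i$ is *exposed* if $i^-<J\le i$. Every index $j\ge J$ has exactly one exposed ancestor.

For exposed $i$, put $E_i=S_i\cup K_i$ and $D_i=a_{\nu(i)+1}^2$. The *host* of $i$ is the chamber $K_{i^-,\nu(i)+1}$. Let $\pi_i(x)$ be the projection of $w_J(x)$ onto the host. A point $(x,z)$ *touches* $i$ if at least one of the following holds:

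- **(a)** $\|x-P_{J-1}\|>R$ and $\operatorname{dist}(\pi_i(x),E_i)<W_{\nu(i)}$;
- **(b)** $\operatorname{dist}(x,K_i)\le4R$;
- **(c)** $i=J$ and $\|z-\zeta_J\|\le\frac15$.

**Lemma 3.2.** With the convention $\max\emptyset=0$,
$$|F(x,z)-F_J(x,z)|\le\max\{D_i:\ i\text{ is exposed and }(x,z)\text{ touches }i\}.$$

Call $j\in\{1,\dots,H\}$ *bad* if $b_1\mid j-1$, or if $j\in(i-b_{\nu(i)-1},\,i]$ for some index $i\ge1$ with $\nu(i)\ge1$. Otherwise call it *good*. Good indices have level $0$. By (2), at most $1+H/5$ indices are bad, so at least $H/2$ are good.

**Lemma 3.3.** Fix $(u_j)_{j<J}$ and $x$. If $i$ is exposed and $[J,i]$ contains a good index, then the probability that (a) or (b) holds is at most $3a_{\nu(i)+1}^{-m/20}$.

To control event (c), define
$$(\lambda,\iota)=\begin{cases}\big(\min\{1,c\},\ \min\{2,480c/\sqrt m\}\big)&\text{for the abstaining oracle},\\(1,\ 4p^2)&\text{for the flipping oracle}.\end{cases}$$
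Information is measured in nats.

**Lemma 3.4.** Let $\zeta$ have the law of a key. Observe at most $M$ answers $h(\omega_n+\langle v_n,\zeta\rangle,\xi_n)$. The scalars $\omega_n$, the vectors $v_n$ and the decision to stop depend only on earlier answers, and $\|v_n\|\le80$. The value $\xi_1$ is fixed, and the later $\xi_n$ are fresh. Then the mutual information between $\zeta$ and the answers is at most $\log3+M\iota$.

### 3.3. The Lower Bound

Combining the four lemmas shows that a constant fraction of the gates each cost order $m/\iota$ comparisons.

**Proposition 3.5.** Let $m$ exceed a suitable absolute constant, let $M=\lfloor m/(100\iota)\rfloor$, and suppose $\lambda M\le2^m$. Any algorithm making at most $HM/4$ comparisons of the random function $F$ outputs a point with $\|\nabla F\|<\frac1{10}$ with probability at most $\frac14$.

Rescaling gives the main lower bound.

**Theorem 3.6.** There are absolute constants $k_0,U_0,\kappa>0$ with the following property. Let $k_0\le k\le d$ and $U:=L\Delta_0/\varepsilon^2\ge U_0$. Consider a randomized algorithm that makes at most $Q$ comparisons and outputs $\hat\theta$. Suppose that either

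1. the oracle is the abstaining oracle and $\displaystyle Q\le\kappa\,kU\max\Big\{1,\frac{L\sqrt k}{c\,\varepsilon^2}\Big\}$; or
2. the oracle is the flipping oracle, $k\ge k_0\log_2(1/p)$, and $Q\le\kappa\,kU/p^2$.

Then there is $f\in\mathcal F(k,L,\Delta_0)$ for which
$$\Pr\big(\|\nabla f(\hat\theta)\|\ge2\varepsilon\big)\ge\tfrac34 .$$
In particular, $\mathbb E\|\nabla f(\hat\theta)\|>\varepsilon$. This holds even if the algorithm knows $A$ and the law of the oracle.

**Remark 3.7.** Algorithm 1 may output a uniformly random iterate. Hence, for constant $C$, every $k\ge k_0$ and all sufficiently small $\varepsilon$, the minimax comparison complexity under Assumption 1.2 is
$$\Theta\Big(\frac{L^2\Delta_0\,k^{3/2}}{c\,\varepsilon^4}\Big).$$

## 4. Limitations and Conclusion

**Limitations.** The constant $k_0$ is large, and smaller dimensions are not settled here. The two bounds differ by the factor $C$. The lower bound is a worst case over oracles satisfying Assumption 1.2, so particular oracles can be easier. As in [1], the parameters of the method depend on the problem constants.

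**Conclusion.** Separating the probing radius from the step size saves a factor $\sqrt k$ under gap-dependent confidence feedback. For $k\ge k_0$, no algorithm improves further on the dependence on $k$, $\varepsilon$, $L$, $\Delta_0$ or $c$.

## Appendix A. Convergence Analysis of the Symmetric Vote

Both the upper and the lower bound use the following form of the Brascamp–Lieb inequality [14]. Suppose $Z$ has density proportional to $e^{-\sigma\|z\|^2/2}$ times a log-concave function, where $\sigma>0$. Then every locally Lipschitz $\phi$ satisfies
$$\operatorname{Var}\phi(Z)\le\sigma^{-1}\,\mathbb E\|\nabla\phi(Z)\|^2.\tag{3}$$

**Proof of Lemma 2.1.** Let $\phi(s)$ be the expression inside the absolute value. It is odd, so $\mathbb E\phi=0$. Also,
$$\|\nabla\phi(s)\|=\mu\|\nabla f(\theta+\mu s)+\nabla f(\theta-\mu s)-2\nabla f(\theta)\|\le2L\mu^2\|\Pi s\|.$$
By (3), $\mathbb E\phi^2\le4L^2\mu^4k=\delta^2$. ∎

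**Proof of Lemma 2.2.** Condition on $\theta^t$, and let $G$ be the gap of the queried pair. Given $s_t$ with $|G|\ge\delta$, Chebyshev's inequality yields
$$\Pr(V_t\ne\operatorname{sign}G\mid s_t)\le\frac{NC\rho(|G|)}{(N\rho(|G|))^2}\le\frac14 .$$
Thus $\mathbb E[V_tG\mid s_t]\ge|G|/2$ in this case. If $|G|<\delta$, then $V_tG\ge-|G|$. In both cases,
$$\mathbb E[V_tG\mid s_t]\ge\tfrac12|G|-\tfrac32\delta.$$
Applying Lemma 2.1 twice,
$$2\mu\,\mathbb E[V_t\langle\nabla f(\theta^t),s_t\rangle]\ge\tfrac12\mathbb E|G|-\tfrac52\delta\ge\mu\sqrt{2/\pi}\,\|\nabla f(\theta^t)\|-3\delta .$$
Hence $\mathbb E[V_t\langle\nabla f(\theta^t),s_t\rangle]\ge\frac13\|\nabla f(\theta^t)\|-3L\mu\sqrt k$. The claim follows by taking expectations in
$$f(\theta^{t+1})\le f(\theta^t)-\alpha V_t\langle\nabla f(\theta^t),s_t\rangle+\tfrac12L\alpha^2\|\Pi s_t\|^2.\qquad∎$$

## Appendix B. Geometry of the Hard Objective

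Write $\mathbf e=(1,0)$ for the time direction. Subscripts $t$ and $y$ denote the two components of a vector in $\mathbb R\times\mathbb R^m$.

**Path and chambers.** Let $l\le\nu(i)$ and $j\in[i,i+b_l)$. The ancestors of $j$ larger than $i$ have distinct levels below $l$, so
$$\|y_j-y_i\|\le\sum_{0\le\nu<l}R_\nu\le2R_{l-1}.$$
In particular, $\|y_i-y_{i-1}\|\le\|y_i-y_{i^-}\|+\|y_{i-1}-y_{i^-}\|\le3R_{\nu(i)}$. The segments therefore form the graph $\Gamma(s)=(s,\gamma(s))$, $s\le t_H$, of a $\frac12$-Lipschitz function $\gamma$. Extend $\gamma$ as a constant after $t_H$.

These bounds, together with $3R_{l-2}\le R_{l-1}$ for $l\ge1$, give two containments.

- **(G1)** $\Gamma(s)\in K_{i,l}$ for every $s$ in the time range of $K_{i,l}$.
- **(G2)** For $j\in(i,i+b_l)$, the sets $S_j$, $S_j+2\mathbf e$ and $K_j$ lie in $K_{i,l}$.

By (2), the time range of a chamber of level $l\ge1$ has length at most
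$$2+\sum_{0\le\nu<l}\frac{b_l}{b_\nu}\,6R_\nu\le2+0.06\,a_l\le\frac{a_l}4-6.\tag{4}$$
The same computation gives $t_H\le a_0H$.

**Smoothing.** For each piece $q$, the function $\frac12\|w\|^2-q(w)$ is convex. Thus $\Psi(w)=\|w\|^2-\psi_J(w)$ is $1$-strongly convex, and $\varphi_J(x)=\Psi^*(2x)-\|x\|^2$. It follows that $w_J(x)$ is unique and that $\varphi_J$ is $6$-smooth. Call a piece *active* at $w$ if it attains $\psi_J(w)$. Optimality of $w=w_J(x)$ gives
$$\nabla\varphi_J(x)=2(w-x)\in\operatorname{conv}\{\nabla q(w):q\text{ active at }w\}.\tag{5}$$

**Values.** If $w=(t,y)$ is at distance $\varrho$ from $K_{i,l}$, then $t-t_i\ge-\varrho$. The corresponding piece therefore satisfies
$$q(w)\ge\tfrac12(\varrho-2)^2+9-t.\tag{6}$$
So every piece is at least $-t$, and $\varphi_J(x)\ge\psi_J(x)\ge-x_t$. Every piece is also at least $-t_H-\frac12$. To see this, use $t\ge t_i-\varrho$ for chambers and $t\le t_H+\operatorname{dist}(w,S_i)$ for segments.

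For $1\le i\le J$, the piece of $S_{i-1}$ gives $\psi_J(w)\le\frac12\|w-P_{i-1}\|^2-w_t$. Maximizing over $w$,
$$\varphi_J(x)\le\tfrac12\|x-P_{i-1}\|^2+\tfrac12\|x-P_{i-1}-\mathbf e\|^2-x_t.$$
Let $B_i$ be the closed ball of radius $4R$ about $P_{i-1}$. We conclude that
$$0\le\ell_i-\varphi_J\le34R^2\quad\text{on }B_i\qquad(i\le\min\{J,H\}).\tag{7}$$
Gate $i$ vanishes for $x\notin B_i$. The balls $B_i$ are disjoint because $6R_0>8R$.

**Lemma B.1.** If $\|x-P_H\|>4$, then $\|\nabla\varphi(x)\|\ge1/\sqrt5$.

*Proof.* Let $w=(t,y)=w_{H+1}(x)$. If $\|w-P_H\|<3$, then (5) gives $\|\nabla\varphi(x)\|\ge2$. So assume $\|w-P_H\|\ge3$.

Let $\hat y$ be the unit vector along $y-\gamma(t)$, chosen arbitrarily if this vector vanishes. We show that along one of the two directions $(\pm1,2\hat y)$, all active pieces have derivative at least $1$. By (5), this proves the lemma.

*Active chambers.* Let $\pi$ be the projection of $w$ onto an active chamber $K_{i,l}$, and let $v=w-\pi$. The gradient of the piece is $v+\mathbf e$. We claim that
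$$v_t+2\langle v_y,\hat y\rangle\ge0.\tag{8}$$

Suppose first that $v_t\ge0$. By (G1), $\langle v,\pi-\Gamma(\pi_t)\rangle\ge0$, and so
$$\langle v_y,y-\gamma(t)\rangle\ge\|v_y\|^2-\tfrac12\|v_y\|v_t.$$
If $\|v_y\|>v_t/2$, this makes $\langle v_y,\hat y\rangle$ positive. Otherwise (8) follows from the Cauchy–Schwarz inequality.

Suppose next that $v_t<0$ and $\pi\ne P_i$. Then $\pi$ cannot move backward in time within the chamber, so $\|\pi_y-y_i\|=\pi_t-t_i>0$. Since $\pi_y$ is the projection of $y$ onto a ball about $y_i$, the vector $v_y$ is a nonnegative multiple of $\pi_y-y_i$. The inequality $\langle v,\pi-P_i\rangle\ge0$ now gives $|v_t|\le\|v_y\|$. Therefore
$$\|y-y_i\|=\pi_t-t_i+\|v_y\|\ge|t-t_i|\ge2\|\gamma(t)-y_i\|.$$
The angle between $v_y$ and $\hat y$ is thus at most $30^\circ$, which implies (8).

Suppose finally that $v_t<0$ and $\pi=P_i$. The chamber contains $P_i+(1,y')$ for all $\|y'\|\le1$, so $\|v_y\|\le|v_t|$. Then
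$$\|w-\Gamma(t_i-4)\|^2\le(|v_t|-4)^2+(\|v_y\|+2)^2\le\|v\|^2-4|v_t|+20.$$
Some segment piece is therefore at most $\frac12\|v\|^2-2|v_t|+10-t$. The chamber piece equals $\frac12\|v\|^2-2|v_t|+11-t$, so it is not active. This case cannot occur, and (8) is proved.

*Active segments.* The gradient of an active segment piece is $v-\mathbf e$, where $v=w-\Gamma(s)$ and $\Gamma(s)$ is a point of the whole path nearest to $w$. One-sided optimality in $s$ gives $v_t\ge-\|v_y\|/2$. If $s<t_H$, it also gives $v_t\le\|v_y\|/2$.

If $|v_t|\le\|v_y\|/2$, then $\|y-\gamma(t)-v_y\|\le\|v_y\|/4$. Hence $\langle v_y,\hat y\rangle\ge\frac34\|v_y\|$, and
$$\pm v_t+2\langle v_y,\hat y\rangle\ge\|v_y\|\ge\tfrac23\|v\|.\tag{9}$$
Otherwise $s=t_H<t$. Then $v_y=y-\gamma(t)$, and so $v_t+2\langle v_y,\hat y\rangle\ge\|v\|$.

*Conclusion.* If $w$ is at distance at least $3$ from the path, these inequalities show that the direction $(1,2\hat y)$ works. If the distance is less than $3$, then no chamber is active, by (6). Also $s<t_H$, because $\|w-P_H\|\ge3$. By (9), the direction $(-1,2\hat y)$ works. ∎

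**Proof of Lemma 3.1.** On $B_i$, the function $\ell_i-\varphi$ is $6$-smooth and bounded by (7), so its gradient is bounded by an absolute constant. The other factors of a gate are bounded and have bounded Lipschitz gradients, with constants independent of $m$. The gates have disjoint supports, so $F$ is $L_0$-smooth.

Next, $F\ge-t_H-81$ and $F(0)\le\ell_1=17R^2$. This bounds the initial gap by $C_0H$.

Now let $\|x-P_H\|>4$. If $x$ is farther than $2R$ from the center of every gate, then every $\chi_i$ vanishes near $x$. Since $\|\nabla\tilde\chi_i\|\le1/R$, we get
$$\|\nabla_xF\|\ge1/\sqrt5-80/R>1/10.$$
Otherwise $\|x-P_{i-1}\|\le2R$ for some $i$, so $\tilde\chi_i(x)=1$ and $\nabla\tilde\chi_i(x)=0$. There are three cases.

- If $\|z\|>20$, then $\beta_i$ vanishes near $z$. The Jacobian of $\Phi$ has norm at most $5$, so $\|\nabla_zF\|\ge20-10$.
- If $\|z\|\le20$ and $\|z-\zeta_i\|\ge\frac1{10}$, then $\nabla_zF=z-\zeta_i-\chi_i(\ell_i-\varphi)\nabla\beta_i$. The vector $-\nabla\beta_i$ is a nonnegative multiple of $z-\zeta_i$, so (7) gives $\|\nabla_zF\|\ge\frac1{10}$.
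- If $\|z-\zeta_i\|<\frac1{10}$, then $\beta_i(z)=1$ and $\nabla_xF=\nabla\varphi$. Lemma B.1 applies. ∎

## Appendix C. Locality, Hiding and Information

**Proof of Lemma 3.2.** Let $i$ be exposed. Put $w=w_J(x)$, $\pi=\pi_i(x)$ and $v=w-\pi$. Let $q^+$ be the piece of the host of $i$. Its index is below $J$, so $q^+\ge\psi_J$.

Consider a piece $q$ whose index $j$ is a descendant of $i$, and let $w'$ be a point of its segment or chamber. By (G2), $w'$ lies in $E_i$ and in the host. We have
$$\tfrac12\|w-w'\|^2=\tfrac12\|v\|^2+\langle v,\pi-w'\rangle+\tfrac12\|\pi-w'\|^2 .$$
The middle term is nonnegative. For a segment it is also at least $2v_t$, because $w'+2\mathbf e$ lies in the host. Hence
$$q(w)-q^+(w)\ge\tfrac12\operatorname{dist}(\pi,E_i)^2-\begin{cases}2(t_j-t_{i^-})&\text{for a chamber},\\2(\pi_t-t_{i^-})+11&\text{for a segment}.\end{cases}$$
By (4), the subtracted term is at most $\frac12a_{\nu(i)+1}=\frac12W_{\nu(i)}^2$.

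Also, $0\le\varphi_J(x)-\varphi(x)\le\psi_J(w)-\psi_{H+1}(w)$. Therefore, whenever $\|x-P_{J-1}\|>R$,
$$0\le\varphi_J(x)-\varphi(x)\le\max\{\tfrac12a_{\nu(i)+1}:\ i\text{ exposed, (a) holds}\}.\tag{10}$$

It remains to include the gates.

- Suppose $x\in B_{j+1}$ with $J\le j<H$. Then (b) holds for the exposed ancestor of $j$. The difference $F-F_J$ is $\varphi-\varphi_J$ plus one gate term, whose size is at most $34R^2+80\le a_1^2/2$. The claim follows from (10).
- Suppose $x\in B_J$ and (c) holds. Then $F-F_J$ is a difference of two convex combinations of $\varphi$, $\varphi_J$ and $\ell_J$. By (7), its size is at most $34R^2\le D_J$.
- In all other cases, $F-F_J=\eta(\varphi-\varphi_J)$ for some $\eta\in[0,1]$, and $\eta=0$ if $\|x-P_{J-1}\|\le R$. The claim again follows from (10). ∎

**Proof of Lemma 3.3.** Write $\nu=\nu(i)$ and $W=W_\nu$. The points $\pi=\pi_i(x)$ and $y_{i^-}$ are fixed by the conditioning. We repeatedly use the fact that a uniform point of a ball of radius $\varrho$ in $\mathbb R^m$ falls in a given ball of radius $\varrho'$ with probability at most $(\varrho'/\varrho)^m$.

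*The chamber.* Each of the events $\operatorname{dist}(x,K_i)\le4R$ and $\operatorname{dist}(\pi,K_i)<W$ confines $y_i$ to a fixed ball of radius $7R_{\nu-1}$. By (1), each has probability at most $a_{\nu+1}^{-m/20}$.

*The segment.* It remains to prove the same bound for the event $\operatorname{dist}(\pi,S_i)<W$, assuming $\|x-P_{J-1}\|>R$. Let $s$ be the point of $[t_{i-1},t_i]$ nearest to $\pi_t$, and let $\eta=(s-t_{i-1})/(6R_\nu)$. Both are fixed. The event implies $\|\pi-\Gamma(s)\|\le3W$ and
$$\|\pi_y-(1-\eta)y_{i-1}-\eta y_i\|\le2W.\tag{11}$$

*Case $i>J$.* If $\eta\ge\frac12$, condition on everything except $u_i$. Then (11) has probability at most $(4W/R_\nu)^m$.

If $\eta<\frac12$, let $i^*=i-1$ when $\nu=0$, and $i^*=i-b_{\nu-1}$ otherwise. Then $i^*\ge J$. For $\nu\ge1$, this holds because every index in $(i^*,i]$ is bad. The index $i^*$ is an ancestor of $i-1$ of level at least $\nu-1$, and $y_i$ does not involve $u_{i^*}$. Conditioning on everything except $u_{i^*}$ bounds the probability of (11) by $(4W/R_{\nu-1})^m$. By (1), both bounds suffice.

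*Case $i=J$.* Now $J$ is good, so $J-1$ and $J$ have level $0$ and the same parent. The ball of radius $R_0$ about $P:=P_{J-1}$ then lies in the host of $J$.

We claim that $\|\pi-P\|>R/2$. Otherwise $\pi$ is interior to the host, so $w_J(x)=\pi$. Every piece of $\psi_J$ active at $\pi$ has value at most $\frac12\|\pi-P\|^2-\pi_t$. Using (6) for chambers, its set is within $R/2+2$ of $\pi$, so its gradient has norm at most $R/2+3$. Then (5) gives $\|x-P\|\le\frac34R+\frac32\le R$, a contradiction.

The event therefore requires $\|\Gamma(s)-P\|\ge R/2-3W$. This gives $s-t_{J-1}\ge R/4$, that is, $\eta R_0\ge R/24$. Over the draw of $u_J$, (11) has probability at most $(48W/R)^m\le a_1^{-m/20}$. ∎

**Proof of Lemma 3.4.** The first answer carries at most $\log3$ information. By the chain rule, it suffices to bound the information in each later answer, given the earlier ones, by $\iota$.

For the flipping oracle, the law of the answer given $\zeta$ has divergence at most $4p^2$ from a fair coin. This bounds the information.

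For the abstaining oracle, the three answers have likelihoods
$$\min\{1,(c\Delta)_+\},\qquad\min\{1,(-c\Delta)_+\},\qquad(1-c|\Delta|)_+ ,$$
where $\Delta=\omega_n+\langle v_n,\zeta\rangle$. Each is log-concave and $80c$-Lipschitz in $\zeta$. The first answer restricts $\zeta$ to a convex set. Every posterior is therefore $e^{-m\|\zeta\|^2/2}$ times a log-concave function. By (3), each likelihood $\phi$ has posterior variance at most $\tau^2$, where $\tau=80c/\sqrt m$.

The information in the next answer is the sum of $\mathbb E[\phi\log(\phi/\mathbb E\phi)]$ over the three likelihoods, with expectations under the posterior. For any $a>0$,
$$\mathbb E\Big[\phi\log\frac\phi{\mathbb E\phi}\Big]\le\mathbb E\Big[\phi\log\frac\phi a-\phi+a\Big]\le\frac{\mathbb E(\phi-a)^2}a .$$
The first inequality holds because $a=\mathbb E\phi$ minimizes the middle expression. The second uses $\log x\le x-1$. With $a=\mathbb E\phi+\tau$, the right-hand side is at most $2\tau$. The information is thus at most $\min\{\log3,6\tau\}\le\iota$. ∎

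## Appendix D. Proofs of the Lower Bounds

**Proof of Proposition 3.5.** Fix the seed of the algorithm. Treat its output as a last, unanswered comparison of the output point with itself.

*Step 1: an exact simulation.* We maintain a pointer $J$, initially $1$. Let $\Delta$ be the gap of the pending comparison under $F_J$, and let $\xi$ be its noise variable. The comparison is *critical* for an exposed index $i$ if it is the output, or if $h(\cdot,\xi)$ is not constant on $[\Delta-2D_i,\Delta+2D_i]$. It *triggers* $i$ if it is critical for $i$ and one of its two points touches $i$. The simulation follows three rules.

- If some index is triggered, set $J=i+1$ for the largest such $i$. Examine the same comparison again, with the same $\xi$.
- Otherwise answer $h(\Delta,\xi)$, or stop if the comparison is the output. After $M$ answers at one pointer value, increase $J$ by one. We call this a *timeout*.
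- Once $J=H+1$, answer using $F$.

By Lemma 3.2, every answer equals the true answer for $F$.

If the output has $\|\nabla F\|<\frac1{10}$, then by Lemma 3.1 its $x$-component is within $4$ of $P_H$. At every pointer value $J\le H$, it then touches the exposed ancestor of $H$ through (b). Success therefore forces the pointer to reach $H+1$.

If the pointer leaves $J$ through a trigger of $i$, let $Y_J$ be the number of good indices in $[J,i]$. Otherwise let $Y_J=0$. There are at most $H/4$ timeouts and at least $H/2$ good indices, so success implies $\sum_JY_J\ge H/4$. By Markov's inequality, it suffices to prove
$$\mathbb EY_J\le\tfrac1{16}\qquad\text{for every }J.\tag{12}$$

*Step 2: a run independent of the future.* Fix $J$. Consider the modified simulation that ignores all triggers of indices $\ge J$ and stops at the timeout of $J$ or at the output. It agrees with the true simulation until such an index is triggered, and after that the true pointer exceeds $J$. So if the true run triggers $i$ at pointer $J$, then some comparison examined at pointer $J$ in the modified run meets the trigger condition for $i$. Call these comparisons the *phase*. There are at most $M$ of them.

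Condition on $(u_j,\zeta_j)_{j<J}$ and on the noise variables up to and including that of the first comparison of the phase. These determine the modified run up to the start of the phase. The variables $(u_j)_{j\ge J}$, the key $\zeta_J$ and the later noise variables remain independent, with their original laws. The comparisons of the phase and their criticality do not depend on $(u_j)_{j\ge J}$.

Consider a comparison of the phase other than the first one and the output. Given $\zeta_J$ and the past,
$$\Pr(\text{critical for }i)\le4\lambda D_i.\tag{13}$$
This is trivial if $\lambda=1$. Otherwise the oracle is the abstaining one, and criticality requires $\big|\xi-c|\Delta|\big|\le2cD_i$.

*Step 3: triggers through (a) or (b).* By (13), the expected number of comparisons in the phase that are critical for $i$ is at most $2+4\lambda D_iM$. Only indices $i$ for which $[J,i]$ contains a good index contribute to $Y_J$. For these, Lemma 3.3 applies to both points of each critical comparison.

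An exposed index of level $l-1$ lies in $[J,J+b_l)$. There are thus at most $a_l$ of them, and each contributes at most $a_l$ to $Y_J$. Their total contribution to $\mathbb EY_J$ is at most
$$\sum_{l\ge1}a_l^2\,(2+4a_l^22^m)\,6a_l^{-m/20}\le36\sum_{l\ge1}a_l^{4-m/40}\le0.01$$
for large $m$. Here we used $2\le a_l^{1/40}$, which follows from (1).

*Step 4: triggers through (c).* Such a trigger contributes at most $1$, and only when $J$ is good. In that case $D_J=a_1^2$ is an absolute constant.

Say that a comparison is *near* $\zeta$ if one of its two $z$-components is within $\frac15$ of $\zeta$. The conditioning event in the law of a key has probability at least $\frac34$, and the unit ball has volume at most $(2\pi e/m)^{m/2}$. Any ball of radius $\frac15$ therefore has prior mass at most $\frac43(\sqrt e/5)^m\le\frac433^{-m}$.

Let $Z$ be the set of $\zeta$ for which the first or last comparison of the phase is near $\zeta$, or more than $1/(400\lambda D_J)$ of its comparisons are near $\zeta$. This set is determined by the answers in the phase. By Markov's inequality, its prior mass is at most
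$$(2+400\lambda D_JM)\cdot\tfrac83\,3^{-m}\le e^{-m/3}$$
for large $m$, since $\lambda M\le2^m$ and $\log\frac32>\frac13$.

We now use Fano's argument. Let $I$ be the mutual information between $\zeta_J$ and the answers in the phase. Apply data processing to the event $\{\zeta_J\in Z\}$, under the joint law and under the product of the marginals. This gives
$$I\ge\tfrac m3\Pr(\zeta_J\in Z)-\log2.$$
Gaps under $F_J$ are affine in $\zeta_J$, with coefficient of norm at most $80$. Lemma 3.4 thus gives $I\le\log3+m/100$. Hence $\Pr(\zeta_J\in Z)\le0.04$ for large $m$.

If $\zeta_J\notin Z$, a trigger requires one of the first $\lfloor1/(400\lambda D_J)\rfloor$ comparisons near $\zeta_J$ to be critical. That comparison is neither the first of the phase nor the output. Nearness is decided before its noise is drawn, so (13) bounds the probability by $0.01$.

Altogether $\mathbb EY_J\le0.06$, which proves (12). ∎

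**Proof of Theorem 3.6.** Put
$$m=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad\sigma=\frac{20L_0\varepsilon}L,\qquad\Lambda=\frac{L\sigma^2}{L_0}=\frac{400L_0\varepsilon^2}L,\qquad H=\Big\lfloor\frac{\Delta_0}{C_0\Lambda}\Big\rfloor .$$
For large $U_0$, we have $H\ge4$ and $H=\Omega(U)$. Define
$$f(\theta)=\Lambda\,F\big((\theta_1,\dots,\theta_{2m+1})/\sigma\big).$$
By Lemma 3.1, $f\in\mathcal F(k,L,\Delta_0)$, with $A$ the projection onto the first $k$ coordinates. Since $\Lambda/\sigma=20\varepsilon$, the condition $\|\nabla F\|\ge\frac1{10}$ becomes $\|\nabla f\|\ge2\varepsilon$.

The abstaining oracle for $f$ is the abstaining oracle for $F$ with parameter $c\Lambda$. For this oracle, $\iota\ge\lambda/\sqrt m$, so $\lambda M\le m^{3/2}\le2^m$. Moreover,
$$1/\iota=\Omega\big(\max\{1,L\sqrt k/(c\varepsilon^2)\}\big).$$

The flipping oracle is unchanged by the scaling, and $1/\iota=1/(4p^2)$. For large $k_0$, the condition on $k$ gives $p^{-2}\le2^{m/2}$. Hence $\lambda M\le m2^{m/2}\le2^m$.

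In both cases $M\ge m/(200\iota)$, so $HM/4=\Omega(kU/\iota)$. For small $\kappa$, we get $Q\le HM/4$. By Proposition 3.5, the probability of $\|\nabla f(\hat\theta)\|<2\varepsilon$, averaged over the random instance, is at most $\frac14$. The same bound therefore holds for some fixed instance. ∎
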